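# CHAD at All Types of a Strictly Positive Total Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend forward and reverse mode Combinatory Homomorphic Automatic Differentiation (CHAD) to a total language with tuple, sum and function types and with arbitrarily nested strictly positive inductive and coinductive types. Assuming that the primitive operations are everywhere differentiable and come with correct derivatives, we prove CHAD correct for programs with arbitrary input and output types. This removes two restrictions from the theorem of Lucatelli Nunes and Vákár: types may recurse through function types, and inputs and outputs may be coinductive or higher-order.

The specification uses a cartesian closed category of spaces with coordinates. Each of its maps has a unique Jacobian with finitely many nonzero entries per row, and higher-order inputs range over such maps. CHAD computes this Jacobian, or its transpose, up to an encoding of inputs and a decoding of outputs that depend only on the types. At data types, including coinductive ones, these are canonical isomorphisms. At general types they are a section and a retraction, obtained using the axiom of choice.

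## 1. Introduction

Automatic differentiation (AD) turns a program into a program for its derivative. Forward mode pushes tangent vectors from inputs to outputs, and reverse mode pulls cotangent vectors back. CHAD [Ell18, Vák21, VS22] obtains both modes from a universal property. It is the structure-preserving functor that sends each primitive operation to its derivative or transposed derivative.

Lucatelli Nunes and Vákár [LV23] developed CHAD for a total language with tuple, sum, function, inductive and coinductive types. Their main theorem [LV23, §13.3] proves it correct for programs whose input and output types are built from arrays of reals by tuples, sums and inductive types. They point out two restrictions.

- *The language.* A recursive type variable may not occur under an arrow [LV23, §2.5]. This excludes free state monads and Mealy machines.
- *The specification.* Coinductive and function types may occur inside a program, but not in its input or output type, for lack of a canonical derivative there [LV23, §2.6]. The theorem therefore says nothing about a program that takes a stream or returns a function.

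To our knowledge, later work on CHAD retains both restrictions (§11). We remove them, keeping the original assumptions on the primitive operations. Our contributions are:

- a construction of all strictly positive inductive and coinductive types in cartesian closed categories of families (§4), which extends CHAD to these types (§5);
- a semantics, independent of CHAD, in which every program has a unique row-finite Jacobian (§6);
- a sconing theorem that compares two models at every type (§7);
- correctness of both modes of CHAD at all types, up to an encoding and a decoding that are canonical isomorphisms at data types (§8);
- examples, and counterexamples showing why we assume strict positivity and row-finiteness (§9).

We do not treat general recursion, branching on real numbers, or complexity.

## 2. Key ideas

### 2.1 Recursion through function types

CHAD interprets a type as a set of primal values, with a space of (co)tangents at each. A primal of type $\sigma\to\alpha$ stores linear maps that involve the (co)tangent spaces of $\alpha$. So we cannot solve a recursive type equation first for primals and then for (co)tangents, as is done in [LV23].

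**Insight 1.** Split the domain $\sigma$ into its individual (co)tangent spaces $U$. Each functor $U\Rightarrow(-)$ preserves sums as well as products. A recursive type then unfolds into a sum over trees of a product over nodes.

**Theorem A** (Corollary 4.6). *If $\mathcal C$ has small products and $\mathbf{Fam}(\mathcal C)$ is cartesian closed, then $\mathbf{Fam}(\mathcal C)$ has all nested strictly positive inductive and coinductive types.*

### 2.2 Derivatives on streams and functions

A stream $x$ of reals has coordinates $x_0,x_1,\dots$, and a function $f$ on the reals has coordinates $f(y)$ for $y\in\mathbb R$. Values of any type have coordinates of this kind.

**Insight 2.** To first order, each coordinate of a program's output depends on finitely many coordinates of its input. This property is stable under currying and application. It gives every program a Jacobian, which acts on arbitrary tangent vectors and whose transpose acts on finitely supported cotangent vectors.

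### 2.3 Correctness up to representation

A CHAD primal of type $\mathbf{real}\to\mathbf{real}$ is a function together with a claimed derivative, and the claim may be false. At higher types, the (co)tangent spaces are indexed by such primals, false ones included. CHAD's types are therefore larger than the (co)tangent bundles that they represent.

**Insight 3.** A logical relation singles out the correct representations. At every type, it contains the graph of an encoding map and is contained in the graph of a decoding map.

**Theorem B** (Theorem 8.1). *Assume that the primitive operations are differentiable and have correct derivatives. Let $\mathcal D$ be forward or reverse CHAD, and let $T$ be the corresponding tangent or cotangent functor of §6. There are maps $\mathrm{enc}_\tau$ and $\mathrm{dec}_\tau$ such that every program $x:\tau\vdash t:\rho$ satisfies*
$$\mathrm{dec}_\rho\circ\mathcal D(t)\circ\mathrm{enc}_\tau=T[\![t]\!].$$
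*At data types, including coinductive ones, these maps are mutually inverse and canonical.*

## 3. A strictly positive language as a source language for AD

The types are
$$\tau::=\mathbf{real}^k\mid\alpha\mid 1\mid\tau\times\tau\mid 0\mid\tau+\tau\mid\sigma\to\tau\mid\mu\alpha.\tau\mid\nu\alpha.\tau,$$
where $\sigma$ is closed. In [LV23], both sides of an arrow must be closed. We call $\sigma$ an *exponent* of any type that has a subexpression $\sigma\to\tau$.

The terms and their $\beta\eta$-laws are the usual ones [LV23, §5]. They comprise the simply typed $\lambda$-calculus with tuples and variants, **roll** and **fold** for $\mu$, **unroll** and **gen** for $\nu$, and primitive operations $\mathrm{op}:\mathbf{real}^{k_1}\times\dots\times\mathbf{real}^{k_r}\to\mathbf{real}^k$. The type former $\sigma\to(-)$ acts on terms by postcomposition. A *program* is a term $x:\tau\vdash t:\rho$ with $\tau$ and $\rho$ closed.

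**Definition 3.1.** A type is a *data type* if no $\mathbf{real}^k$ occurs in any of its exponents. It has *order at most one* if all its exponents are data types.

Every data type has order at most one. The inductive data types of [LV23] are the data types without $\nu$ and $\to$. Streams $\nu\alpha.\mathbf{real}\times\alpha$ form a data type. So do the stream processors $\nu\alpha.\mu\beta.(\mathbf{nat}\to\beta)+\mathbf{real}\times\alpha$, where $\mathbf{nat}=\mu\gamma.1+\gamma$. The free state monad $\mu\alpha.\mathbf{real}+(\mathbf{real}\to\alpha)+\mathbf{real}\times\alpha$ has order at most one.

Let $\mathcal M$ be a bicartesian closed category with chosen interpretations of the ground types and primitive operations. By induction, a type $\tau$ with $m$ variables determines a functor $\tau^{\mathcal M}:\mathcal M^m\to\mathcal M$, provided that the parameterized initial algebras and terminal coalgebras for its binders exist. If they always do, we call $\mathcal M$ a *model*. Each program $t$ then has an interpretation $t^{\mathcal M}$, and structure-preserving functors between models preserve interpretations. Different choices of universal objects give canonically isomorphic interpretations, and we suppress these isomorphisms.

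We work in ZFC. Categories are locally small, and products and coproducts are small. *Differentiable* means Fréchet differentiable everywhere. Derivatives need not be continuous.

## 4. Modelling strictly positive types in categories of families

### 4.1 Basics

An object of $\mathbf{Fam}(\mathcal C)$ is a family $A=(A_i)_{i\in I}$ of objects of $\mathcal C$, called its *components*. It is *empty* if $I$ is. A morphism $(A_i)_{i\in I}\to(B_j)_{j\in J}$ is a function $\varphi:I\to J$ together with morphisms $A_i\to B_{\varphi i}$. We identify objects of $\mathcal C$ with one-element families.

Coproducts are concatenations, so $A=\coprod_iA_i$. If $\mathcal C$ has products, then the product of the families $(A_{j,i})_{i\in I_j}$ has components $\prod_jA_{j,\varphi j}$, indexed by $\varphi\in\prod_jI_j$. In particular, $\mathcal C$ is closed under products in $\mathbf{Fam}(\mathcal C)$.

**Definition 4.1.** A category $\mathcal C$ is *admissible* if it has products and $\mathbf{Fam}(\mathcal C)$ is cartesian closed.

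We use two kinds of examples. First, a cartesian closed category with products is admissible, with
$$\Big(\coprod_{i\in I}X_i\Big)\Rightarrow\Big(\coprod_{j\in J}Y_j\Big)=\coprod_{\varphi:I\to J}\ \prod_{i\in I}(X_i\Rightarrow Y_{\varphi i}).\tag{1}$$
This includes the terminal category $\mathbb 1$, for which $\mathbf{Fam}(\mathbb 1)=\mathbf{Set}$.

Second, $\mathcal L=\mathbf{Vect}$ and $\mathcal L=\mathbf{Vect}^{op}$ are admissible [LV23, §§6.4, 9.2]. For $A=(V_i)_i$ and $B=(V'_j)_j$, the components of $A\Rightarrow B$ are indexed by the morphisms $(\varphi,(g_i)_i):A\to B$. The component at such a morphism is the product $\prod_iV'_{\varphi i}$ in $\mathcal L$. Evaluation at the index $i$ is the copairing out of a biproduct
$$[\mathrm{pr}_i,g_i]:\Big(\prod_{i'}V'_{\varphi i'}\Big)\times V_i\to V'_{\varphi i}.\tag{2}$$
Recall that a product in $\mathbf{Vect}^{op}$ is a direct sum of vector spaces.

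For the rest of this section, $\mathcal C$ is admissible.

**Lemma 4.2.** *The following hold in $\mathbf{Fam}(\mathcal C)$.*

1. *For $Z\in\mathcal C$, the functor $\mathrm{Hom}(Z,-)$ preserves coproducts.*
2. *Products distribute over coproducts: $\prod_j\coprod_{i\in I_j}B_{j,i}\cong\coprod_{\varphi\in\prod_jI_j}\prod_jB_{j,\varphi j}$.*
3. *For $U\in\mathcal C$, the functor $U\Rightarrow(-)$ preserves coproducts.*

*Proof.* Part 1 is immediate from the definition of morphisms. Every object is a coproduct of objects $Z\in\mathcal C$, so a morphism is invertible if every $\mathrm{Hom}(Z,-)$ sends it to a bijection. Part 2 thus reduces to distributivity in $\mathbf{Set}$. Part 3 reduces to part 1 for $Z\times U\in\mathcal C$. ∎

### 4.2 Initial algebras and terminal coalgebras

**Definition 4.3.** A *monomial* in $X_1,\dots,X_m$ is a functor $\mathbf{Fam}(\mathcal C)^m\to\mathbf{Fam}(\mathcal C)$ of the form
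$$K\times\prod_{p\in P}(U_p\Rightarrow X_{i(p)}),$$
with a *coefficient* $K\in\mathbf{Fam}(\mathcal C)$ and *weights* $U_p\in\mathcal C$. A *weighted polynomial* is a functor naturally isomorphic to a coproduct of monomials.

**Lemma 4.4.** *Up to natural isomorphism, monomials are closed under products and under $U\Rightarrow(-)$ for $U\in\mathcal C$. Weighted polynomials include the constant functors and the projections. They are closed under coproducts, products, and $A\Rightarrow(-)$ for every family $A$.*

*Proof.* To multiply monomials, multiply their coefficients and take the disjoint union of their sets $P$. Moreover,
$$U\Rightarrow\Big(K\times\prod_p(U_p\Rightarrow X_{i(p)})\Big)\cong(U\Rightarrow K)\times\prod_p\big((U\times U_p)\Rightarrow X_{i(p)}\big).$$
Constants and projections are monomials. By Lemma 4.2, weighted polynomials are closed under products and under $U\Rightarrow(-)$. Finally, $A\Rightarrow(-)$ is $\prod_i(A_i\Rightarrow(-))$. ∎

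Separating out the last variable, we can write any weighted polynomial as
$$F(Y,X)=\coprod_{s\in S}\Big(G_s(Y)\times\prod_{p\in P_s}(U_p\Rightarrow X)\Big),$$
where the $G_s$ are monomials in the parameters $Y$.

Let $\mathsf{Tr}$ be the set of possibly infinite trees whose nodes have labels $s\in S$ and children indexed by $P_s$. Let $\mathsf{Wf}$ be the subset of well-founded trees. These sets are the terminal coalgebra and the initial algebra of $J\mapsto\coprod_sJ^{P_s}$ on $\mathbf{Set}$. We write trees as $w=\sup(s,(w_p)_{p\in P_s})$.

A *node* of $w$ is a finite path $n=p_1\cdots p_k$ from the root. Write $w(n)$ for its label, and put $U_n=U_{p_1}\times\dots\times U_{p_k}$. Define the monomial
$$E_w(Y)=\prod_{n\in\mathrm{Node}(w)}\big(U_n\Rightarrow G_{w(n)}(Y)\big).$$

**Theorem 4.5** (Tree formula). *The parameterized initial algebra and terminal coalgebra of $F$ exist and are the weighted polynomials*
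$$\mu F=\coprod_{w\in\mathsf{Wf}}E_w,\qquad\nu F=\coprod_{w\in\mathsf{Tr}}E_w.$$

*Proof.* Fix $Y$, omit it from the notation, and call the two coproducts $M$ and $N$. A node of $w=\sup(s,(w_p))$ is either the root $\varepsilon$ or of the form $pn$, with $n$ a node of $w_p$. Hence
$$E_w\cong G_s\times\prod_{p\in P_s}(U_p\Rightarrow E_{w_p}).\tag{3}$$
By Lemma 4.2, any objects $B_j$, for $j\in J$, satisfy
$$F\Big(\coprod_{j\in J}B_j\Big)\cong\coprod_{s\in S}\ \coprod_{\varphi:P_s\to J}\Big(G_s\times\prod_{p\in P_s}(U_p\Rightarrow B_{\varphi p})\Big).\tag{4}$$
Together, these give isomorphisms $\mathrm{in}:FM\to M$ and $\mathrm{out}:N\to FN$.

*Initiality.* Let $\iota_w:E_w\to M$ be the coprojections. For $w=\sup(s,(w_p))$ in $\mathsf{Wf}$, put $Z_w=\coprod_pE_{w_p}$. Then (3) and the coprojections give a morphism $u_w:E_w\to FZ_w$ with
$$\iota_w=\mathrm{in}\circ F([\iota_{w_p}]_p)\circ u_w.\tag{5}$$
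Let $b:FB\to B$ be an algebra. A morphism $h:M\to B$ is a family of morphisms $h_w:E_w\to B$. By (5), it satisfies $h=b\circ Fh\circ\mathrm{in}^{-1}$ exactly when
$$h_w=b\circ F([h_{w_p}]_p)\circ u_w\quad\text{for all }w.$$
These equations have a unique solution, by well-founded recursion.

*Terminality.* Let $c:X\to FX$ be a coalgebra, with $X=(X_i)_{i\in I}$. By Lemma 4.2(1), its restriction to $X_i$ consists of a label $s_i$, a morphism $g_i:X_i\to G_{s_i}$, and a morphism $X_i\times U_p\to X$ for each $p\in P_{s_i}$. Since $X_i\times U_p\in\mathcal C$, the last of these consists of an index $i\cdot p\in I$ and a morphism $c_{i,p}:X_i\times U_p\to X_{i\cdot p}$.

Similarly, a morphism $h:X\to N$ consists of trees $w_i$ and morphisms $h_{i,n}:X_i\times U_n\to G_{w_i(n)}$ for the nodes $n$ of $w_i$. The equation $\mathrm{out}\circ h=Fh\circ c$ says that
$$w_i=\sup(s_i,(w_{i\cdot p})_p),\qquad h_{i,\varepsilon}=g_i,\qquad h_{i,pn}=h_{i\cdot p,n}\circ(c_{i,p}\times U_n).$$
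The first equation has a unique solution by terminality of $\mathsf{Tr}$. The other two then have a unique solution by recursion on the length of the node.

Finally, $\mathrm{in}$ and $\mathrm{out}$ are natural in $Y$. So the action of the two weighted polynomials on morphisms is the one induced by the universal properties. ∎

**Corollary 4.6.** *With any interpretation of the primitives, $\mathbf{Fam}(\mathcal C)$ is a model, and every type denotes a weighted polynomial. Moreover:*

1. *A closed type in which no $\mathbf{real}^k$ occurs denotes a coproduct of terminal objects.*
2. *If each $\mathbf{real}^k$ denotes $R^k$, for a fixed $R\in\mathcal C$, then a closed data type denotes a coproduct of powers of $R$.*

*Proof.* The first claim follows by induction from Lemma 4.4 and Theorem 4.5.

For a possibly open type without $\mathbf{real}^k$, the same induction produces only terminal weights and coefficients, since products and exponentials of terminal objects are terminal. This gives part 1.

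By part 1, exponentiation by an exponent of a data type is just a power. For data types, the induction therefore produces terminal weights and coefficients that are powers of $R$. ∎

### 4.3 The terminal chain

For an endofunctor $F$ with a terminal coalgebra, define $\pi_k:\nu F\to F^k1$ by $\pi_0={!}$ and $\pi_{k+1}=F\pi_k\circ\mathrm{out}$. This is a cone over the chain $1\leftarrow F1\leftarrow F^21\leftarrow\cdots$.

**Lemma 4.7.** *Let $F$ be a weighted polynomial in one variable. Let $\mathcal C'$ be admissible, and let $T:\mathbf{Fam}(\mathcal C)\to\mathbf{Fam}(\mathcal C')$ preserve products and coproducts. Then $(T\pi_k)_k$ is a limit cone.*

*Proof.* Let $\mathsf{Tr}_k$ be the set of trees cut off at depth $k$. Thus $\mathsf{Tr}_0$ has one element, which has no nodes, and $\mathsf{Tr}_{k+1}=\coprod_s\mathsf{Tr}_k^{P_s}$. Define $E_w$ for such trees by the same formula as before.

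By (3), (4) and induction, $F^k1\cong\coprod_{w\in\mathsf{Tr}_k}E_w$. Under these isomorphisms, both $\pi_k$ and the connecting maps cut off a tree and project onto the factors at the remaining nodes.

For $Z\in\mathcal C'$ and any of these sets of trees,
$$\mathrm{Hom}\Big(Z,T\coprod_wE_w\Big)\cong\coprod_w\ \prod_{n\in\mathrm{Node}(w)}\mathrm{Hom}\big(Z,T(U_n\Rightarrow G_{w(n)})\big).$$
The right side is a set of trees with a decoration at each node. A decorated tree is the same as a compatible sequence of its truncations, so $\mathrm{Hom}(Z,-)$ sends our cone to a limit cone. This suffices, since every object is a coproduct of such $Z$. ∎

## 5. CHAD for strictly positive types

From now on, each primitive operation denotes a differentiable function $[\![\mathrm{op}]\!]$.

**Definition 5.1** (CHAD). Forward CHAD $\overrightarrow{\mathcal D}$ and reverse CHAD $\overleftarrow{\mathcal D}$ are the interpretations in the models $\mathbf{Fam}(\mathbf{Vect})$ and $\mathbf{Fam}(\mathbf{Vect}^{op})$, respectively, given as follows. The type $\mathbf{real}^k$ denotes $(\mathbb R^k)_{x\in\mathbb R^k}$. An operation denotes $[\![\mathrm{op}]\!]$ paired with its derivative or transposed derivative.

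On the language of [LV23], these are the denotations of the CHAD code transformations, because both preserve the same structure and agree on the primitives.

The tree formula makes the new types explicit. Suppose that the body of a closed recursive type has coefficients $G_s=(V_{s,i})_{i\in I_s}$. By (2), its primals form the set
$$\coprod_w\ \prod_{n\in\mathrm{Node}(w)}\ \coprod_{i\in I_{w(n)}}\mathcal L(U_n,V_{w(n),i}),\tag{6}$$
where $w$ ranges over $\mathsf{Wf}$ for $\mu$ and over $\mathsf{Tr}$ for $\nu$. At a primal that selects the indices $i_n$, the tangent and cotangent spaces are, respectively,
$$\prod_nV_{w(n),i_n}\qquad\text{and}\qquad\bigoplus_nV_{w(n),i_n}.\tag{7}$$
Thus each node stores its data together with the (transposed) derivative of that data with respect to the function arguments on the path leading to it.

These formulas are also code. Take the linear dependent target language of [LV23, §7], and strengthen its cartesian part to extensional Martin-Löf type theory with W-types, M-types and definition of types by cases on sums. Read sets as cartesian types, families of vector spaces as dependent linear types, and hom-sets as linear function types. Products in $\mathcal L$ become linear $\Pi$-types in forward mode and linear $\Sigma$-types in reverse mode. Types of paths in a tree are definable [AAG05].

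Lemma 4.4 and Theorem 4.5 use only these constructions, and the two recursions in the proof of Theorem 4.5 are the code for **fold** and **gen**. As in [LV23], the correctness theorem concerns the denotation of the code, which is given by Definition 5.1.

## 6. Concrete denotational semantics

### 6.1 Coordinate spaces and their Jacobians

**Definition 6.1.** A *coordinate space* $X$ consists of a set $P_X$ of *coordinates*, a linear subspace $|X|\subseteq\mathbb R^{P_X}$ of *points*, and, for each $k$, a set of maps $\mathbb R^k\to|X|$ called *plots*. We require:

- **(C1)** Each coordinate of a plot is differentiable.
- **(C2)** Constant maps are plots. Plots are closed under precomposition with differentiable maps $\mathbb R^l\to\mathbb R^k$.
- **(C3)** Plots are closed under addition and under multiplication by differentiable real functions.
- **(C4)** For finite $Q\subseteq P_X$, the restriction map $|X|\to\mathbb R^Q$ is surjective.

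A matrix is *row-finite* if each row has finitely many nonzero entries. We differentiate curves coordinatewise.

**Definition 6.2.** A *morphism* $f:X\to Y$ is a function $|X|\to|Y|$ that sends plots to plots and satisfies the following. For each $x\in|X|$, there is a row-finite $P_Y\times P_X$ matrix $Jf(x)$ such that
$$(f\circ\gamma)'(0)=Jf(x)\,\gamma'(0)$$
for every plot $\gamma:\mathbb R\to|X|$ with $\gamma(0)=x$.

**Lemma 6.3.** *The Jacobian $Jf(x)$ is unique. It is determined by the directional derivatives*
$$Jf(x)\,v=\tfrac{d}{dr}\big|_{r=0}f(x+rv),\qquad v\in|X|.$$
*Coordinate spaces form a category $\mathbf{Coord}$, in which $J(g\circ f)(x)=Jg(f(x))\,Jf(x)$.*

*Proof.* Lines are plots by (C2) and (C3), which gives the formula. A finitely supported row that annihilates $|X|$ is zero by (C4), which gives uniqueness. For the chain rule, apply Definition 6.2 to $\gamma$ and then to $f\circ\gamma$. A product of row-finite matrices is row-finite. ∎

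We make $\mathbb R^k$ a coordinate space by taking all differentiable maps as plots. By (C1), (C2) and the ordinary chain rule, the morphisms $\mathbb R^k\to X$ are exactly the plots. In particular, the morphisms $\mathbb R^k\to\mathbb R^l$ are the differentiable maps, with their usual Jacobians.

**Theorem 6.4.** *The category $\mathbf{Coord}$ has products and is cartesian closed.*

*Proof.* The product $\prod_iX_i$ has coordinates $\coprod_iP_{X_i}$, and its points and plots are given componentwise. The axioms hold componentwise. A tuple of morphisms is a morphism, because Definition 6.2 constrains each row separately.

Constant maps and coordinates $X\to\mathbb R$ are morphisms. So are addition $X\times X\to X$ and scalar multiplication $\mathbb R\times X\to X$, by (C3) and the Leibniz rule.

*The exponential.* The points of $X\Rightarrow Y$ are the morphisms $f:X\to Y$. Its coordinates are the pairs $(x,q)\in|X|\times P_Y$, with $f_{(x,q)}=f(x)_q$. A map $\Gamma$ from $\mathbb R^k$ to these points is a plot if $(r,x)\mapsto\Gamma(r)(x)$ is a morphism $\mathbb R^k\times X\to Y$. Composing with the morphisms just listed shows that the points form a vector space and that (C1)–(C3) hold.

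For (C4), it suffices to prescribe values on $\{x_1,\dots,x_m\}\times Q$, with the $x_i$ distinct and $Q$ finite. By (C4) for $Y$, choose $y_i\in|Y|$ with the values prescribed at $x_i$. Coordinates separate the points of $X$, so there are polynomials $\lambda_i$ in finitely many coordinates with $\lambda_i(x_j)=\delta_{ij}$. The morphism $x\mapsto\sum_i\lambda_i(x)y_i$ has the prescribed values.

*Evaluation.* Let $(\Gamma,\gamma)$ be a plot of $(X\Rightarrow Y)\times X$. The map $H(r,r')=\Gamma(r)(\gamma(r'))$ is a composite of morphisms, so it is a plot of $Y$. Hence $r\mapsto H(r,r)$ is a plot.

Now suppose that $(\Gamma,\gamma)$ is a curve through $(f,x)$ at $0$. Each $H_q$ is differentiable on $\mathbb R^2$, so its derivative along the diagonal is the sum of its partial derivatives:
$$\tfrac{d}{dr}\big|_{r=0}H(r,r)_q=\Gamma'(0)_{(x,q)}+\big(Jf(x)\,\gamma'(0)\big)_q.\tag{8}$$
This is a finite row that depends only on $(f,x)$ and $q$. So evaluation is a morphism.

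*Currying.* Let $g:Z\times X\to Y$ be a morphism. Each $g(z,-)$ is a morphism, so $z\mapsto g(z,-)$ is a function into $|X\Rightarrow Y|$. It sends a plot $\gamma$ to a plot, since $g\circ(\gamma\times X)$ is a morphism. Its coordinate at $(x,q)$ is the morphism $g(-,x)_q:Z\to\mathbb R$, whose Jacobian supplies the required finite row. Uniqueness holds because morphisms are functions. ∎

By (1) and Corollary 4.6, $\mathbf{Fam}(\mathbf{Coord})$ is a model. We write $[\![-]\!]$ for the interpretation in which $\mathbf{real}^k$ denotes $\mathbb R^k$ and each operation denotes its differentiable function. **Every program thus has a Jacobian.**

The points of $[\![\mathbf{real}^k\to\mathbf{real}^l]\!]$ are all the differentiable functions. At every closed type, the points include the denotations of all closed terms.

### 6.2 The tangent and cotangent functors

A point $x$ of an object of $\mathbf{Fam}(\mathbf{Coord})$ is a point of one of its components. Write $P(x)$ for the coordinates of that component, and $\mathbb R^{(P)}$ for the finitely supported vectors in $\mathbb R^P$. Define
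$$\mathcal TX=(\mathbb R^{P(x)})_x,\quad\mathcal Tf=(f,Jf),\qquad\mathcal T^*X=(\mathbb R^{(P(x))})_x,\quad\mathcal T^*f=(f,Jf^{\,t}).$$
By row-finiteness and the chain rule, these are functors to $\mathbf{Fam}(\mathbf{Vect})$ and $\mathbf{Fam}(\mathbf{Vect}^{op})$. On coproducts of Euclidean spaces, they are the derivative and transposed derivative used in [LV23].

For a product-preserving functor $T$, write $\kappa:T(X\Rightarrow Y)\to(TX\Rightarrow TY)$ for the transpose of $T(\mathrm{ev})$.

**Lemma 6.5.** *Both $T=\mathcal T$ and $T=\mathcal T^*$ preserve products and coproducts, and their maps $\kappa$ are monic.*

*Proof.* In both cases, the component of $TX$ at $x$ is the product in $\mathcal L$ of $P(x)$ copies of $\mathbb R$. Preservation of coproducts is immediate. Products are preserved because the coordinates of a product are the disjoint union of those of its factors.

By (1), the points of $X\Rightarrow Y$ are the morphisms $f:X\to Y$. The coordinates at $f$ are the pairs $(x,q)$ with $q\in P(f(x))$. Comparing (8) with (2), we see that $\kappa$ sends the index $f$ to $Tf$. On components, it is the regrouping isomorphism $\prod_{(x,q)}\mathbb R\cong\prod_x\prod_q\mathbb R$. Since $Tf$ determines $f$, the map $\kappa$ is monic. ∎

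## 7. Sconing

Throughout this section we fix:

- an admissible category $\mathcal C$ in which every object receives a morphism from $1$;
- one of the categories $\mathcal L=\mathbf{Vect}$, $\mathbf{Vect}^{op}$ or $\mathbb 1$, the last regarded as containing only the zero space;
- a functor $T$ from $\mathcal S=\mathbf{Fam}(\mathcal C)$ to $\mathcal F=\mathbf{Fam}(\mathcal L)$ that preserves products and coproducts and whose maps $\kappa$ are monic.

Interpret the primitives in $\mathcal S$ arbitrarily, and interpret them in $\mathcal F$ by their images under $T$. An object $X$ of $\mathcal S$ is either empty or has a global point $1\to X$. Hence $X$ is empty exactly when $TX$ is.

### 7.1 The scone

Let $\Lambda\in\mathcal L$ be $\mathbb R$, or the zero space if $\mathcal L=\mathbb 1$. An *element* of $A\in\mathcal F$ is a morphism $\Lambda\to A$, and $\mathrm{El}(A)$ is the set of elements. In forward mode, an element is a primal with a tangent vector. In reverse mode, it is a primal with a linear functional on its cotangent space.

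**Lemma 7.1.**

1. *The functor $\mathrm{El}$ is faithful and preserves products and coproducts.*
2. *An element $\psi$ of $A\Rightarrow B$ is determined by the elements $\mathrm{ev}\circ\langle\psi,a\rangle$, for $a\in\mathrm{El}(A)$.*
3. *A monomorphism $A\to B$ in $\mathcal F$ has a retraction, provided that $B$ is empty whenever $A$ is.*

*Proof.* The object $\Lambda$ is a generator of $\mathcal L$. For $\mathbf{Vect}^{op}$, this says that linear functionals separate vectors. Every component also has a zero element. Together with Lemma 4.2(1), this gives part 1.

For part 2, $\psi$ consists of a morphism $(\varphi,(g_i)_i):A\to B$ and maps $v_i:\Lambda\to B_{\varphi i}$. By (2), it sends the element $(i,u)$ to $(\varphi i,\ v_i+g_i\circ u)$. Taking $u=0$ recovers $\varphi$ and the $v_i$. Varying $u$ then recovers the $g_i$.

For part 3, the claim is trivial if $A$ is empty. Otherwise, testing with maps from the zero space shows that the monomorphism is injective on indices. Testing with objects of $\mathcal L$ shows that its components are monic. Monomorphisms in $\mathcal L$ split, so we can choose retractions for these components. Send every other component of $B$ to a fixed component of $A$ by the zero map. ∎

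**Definition 7.2.** The *scone* $\mathcal G$ has as objects the triples $\mathbf A=(X,A,R)$ with $X\in\mathcal S$, $A\in\mathcal F$ and $R\subseteq\mathrm{El}(TX)\times\mathrm{El}(A)$. A morphism to $(X',A',R')$ is a pair $(f:X\to X',\ g:A\to A')$ such that $(\xi,a)\in R$ implies $(Tf\circ\xi,\ g\circ a)\in R'$. We say that it *lies over* $f$, and that it is *vertical* if $f$ is an identity.

Define $\Delta:\mathcal S\to\mathcal G$ by $\Delta X=(X,TX,=)$ and $\Delta f=(f,Tf)$. Since $\mathrm{El}$ is faithful, every morphism $\Delta X\to\Delta Y$ is of the form $\Delta f$. We interpret the primitives in $\mathcal G$ by their images under $\Delta$.

**Proposition 7.3.** *The scone is a model and has all products and coproducts. Its projections to $\mathcal S$ and $\mathcal F$ preserve this structure. The functor $\Delta$ preserves products and coproducts.*

*Proof.* We use the standard relations. In a product, tuples are related if all their components are. In a coproduct, elements are related if they lie in corresponding summands and are related there. In $\mathbf A\Rightarrow\mathbf B$, the elements $\phi$ and $\psi$ are related if
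$$\big(T(\mathrm{ev})\circ\langle\phi,\xi\rangle,\ \mathrm{ev}\circ\langle\psi,a\rangle\big)\in R_{\mathbf B}\quad\text{for all }(\xi,a)\in R_{\mathbf A}.$$
Since $T$ and $\mathrm{El}$ preserve products and coproducts, tupling, cotupling and currying preserve these relations. The claim about $\Delta$ follows for the same reason.

For the binders, argue by induction on types. With its parameters fixed, the body of a binder is an endofunctor $\Phi$ of $\mathcal G$ lying over weighted polynomials $F$ on $\mathcal S$ and $\hat F$ on $\mathcal F$.

For a relation $R$ on the pair $(\mu F,\mu\hat F)$, let $\Psi(R)$ be the image under $\mathrm{in}$ of the relation of $\Phi(\mu F,\mu\hat F,R)$. The operator $\Psi$ is monotone, because an inclusion of relations makes the identity pair a morphism. Its least fixed point $R_\mu$ gives a $\Phi$-algebra.

Given another algebra $(\mathbf B,b)$, let $h$ be the pair of folds, and let $R$ be the inverse image of $R_{\mathbf B}$ under $h$. The equation $h\circ\mathrm{in}=b\circ\Phi h$ gives $\Psi(R)\subseteq R$. Hence $R_\mu\subseteq R$, so $h$ is a morphism. It is unique because its two components are.

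Dually, on $(\nu F,\nu\hat F)$, take the greatest relation $R$ that $\mathrm{out}$ maps into the relation of $\Phi(\nu F,\nu\hat F,R)$. For any coalgebra, the direct image of its relation under the pair of unfolds has this property, since $\mathrm{out}\circ h=\Phi h\circ c$. So the pair of unfolds is a morphism. ∎

### 7.2 Encoding and decoding at all types

Write $\mathbf A\sim\mathbf B$ if there are vertical morphisms in both directions. Products, coproducts and exponentials respect $\sim$, since they are functorial and are preserved by the projection to $\mathcal S$.

**Theorem 7.4.** *For every type $\tau$ with $m$ variables and every $Y\in\mathcal S^m$,*
$$\tau^{\mathcal G}(\Delta Y)\sim\Delta(\tau^{\mathcal S}Y).$$

*Proof.* We use induction on $\tau$. Ground types and variables are immediate. Finite products and sums follow because $\Delta$ preserves them.

*Function types.* By induction, it suffices to prove $(\Delta X\Rightarrow\Delta X')\sim\Delta(X\Rightarrow X')$. Elements $\phi$ and $\psi$ are related on the left exactly when
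$$\mathrm{ev}\circ\langle\kappa\circ\phi,\xi\rangle=\mathrm{ev}\circ\langle\psi,\xi\rangle\quad\text{for all }\xi.$$
By Lemma 7.1(2), this means that $\psi=\kappa\circ\phi$. So $(\mathrm{id},\kappa)$ is a morphism from right to left.

If $T(X\Rightarrow X')$ is empty, then there is no morphism $X\to X'$. In that case $X$ is nonempty and $X'$ is empty, so $TX\Rightarrow TX'$ is empty too. By Lemma 7.1(3), the monomorphism $\kappa$ therefore has a retraction $r$. Then $(\mathrm{id},r)$ is a morphism from left to right.

For the two binders, let $F$ and $\Phi$ be the interpretations of the body in $\mathcal S$ and $\mathcal G$, with parameters $Y$ and $\Delta Y$. For every $Z\in\mathcal S$, the induction hypothesis gives vertical morphisms
$$e_Z:\Delta FZ\to\Phi\Delta Z,\qquad d_Z:\Phi\Delta Z\to\Delta FZ.$$
We do not assume that these are natural in $Z$.

*Inductive types.* Put $M=\mu F$. Folding the algebra $\Delta(\mathrm{in})\circ d_M$ gives a morphism $\mu\Phi\to\Delta M$. It lies over the fold of $\mathrm{in}$, so it is vertical.

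For the other direction, use the notation of Theorem 4.5, and recall that $\Delta Z_w\cong\coprod_p\Delta E_{w_p}$. Define $h_w:\Delta E_w\to\mu\Phi$ by well-founded recursion:
$$h_w=\mathrm{in}\circ\Phi([h_{w_p}]_p)\circ e_{Z_w}\circ\Delta u_w.$$
By (5) and induction on $w$, the morphism $h_w$ lies over $\iota_w$. The cotuple of the $h_w$ is therefore a vertical morphism $\Delta M\to\mu\Phi$.

*Coinductive types.* Put $N=\nu F$. Unfolding the coalgebra $e_N\circ\Delta(\mathrm{out})$ gives a vertical morphism $\Delta N\to\nu\Phi$.

For the other direction, define $q_k:\nu\Phi\to\Delta F^k1$ by
$$q_0={!},\qquad q_{k+1}=d_{F^k1}\circ\Phi q_k\circ\mathrm{out}.$$
By induction, $q_k$ lies over $\pi_k$. Tupling gives a morphism
$$(\pi,\hat q):\nu\Phi\to\Delta\Big(\prod_kF^k1\Big),\qquad\pi=\langle\pi_k\rangle_k.$$

By Lemma 4.7, $T\pi$ is monic. If $N$ is empty, then so is $F1$, because a global point of $F1$ would make $1$ a coalgebra and give a point of $N$. The product $\prod_kF^k1$ is then empty as well. So Lemma 7.1(3) gives a retraction $r$ of $T\pi$ in all cases.

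If $(\xi,a)$ is related in $\nu\Phi$, then $\hat q\circ a=T\pi\circ\xi$, and hence $r\circ\hat q\circ a=\xi$. Thus $(\mathrm{id},r\circ\hat q)$ is a vertical morphism $\nu\Phi\to\Delta N$. ∎

### 7.3 Canonical encodings

Call $\mathbf A=(X,A,R)$ *deterministic* if each $\xi$ is related to at most one $a$. Since $\mathrm{El}$ is faithful, we have the following uniqueness principle.

> **(U)** Two morphisms from $\Delta Z$ to a deterministic object are equal if they lie over the same morphism.

Moreover, if $(\mathrm{id},g):\Delta X\to\mathbf A$ is a morphism and $\mathbf A$ is deterministic, then $R$ is the graph of $\mathrm{El}(g)$. So this morphism is invertible as soon as $g$ is.

**Lemma 7.5.** *Suppose that $\sigma^{\mathcal G}$ is vertically isomorphic to $\Delta\sigma^{\mathcal S}$ for each exponent $\sigma$ of $\tau$. Then $\tau^{\mathcal G}$ sends tuples of deterministic objects to deterministic objects.*

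*Proof.* We use induction on $\tau$. Ground types, variables, products and sums are immediate.

For a function type, consider $\Delta X\Rightarrow\mathbf B$ with $\mathbf B$ deterministic. Two elements related to the same $\phi$ have the same value at every element of $TX$. They are equal by Lemma 7.1(2).

For $\mu$, the operator $\Psi$ of Proposition 7.3 preserves determinism, by the induction hypothesis and the invertibility of $\mathrm{in}$. Its least fixed point is reached by transfinite iteration from the empty relation. Unions of chains of deterministic relations are deterministic.

For $\nu$, each $\Phi^k1$ is deterministic. Two elements related to the same $\xi$ therefore have the same image in every $\hat F^k1$. They are equal by Lemma 4.7, applied to the identity functor of $\mathcal F$. ∎

**Theorem 7.6.** *If $\tau$ is a data type, then $\Delta(\tau^{\mathcal S}Y)$ and $\tau^{\mathcal G}(\Delta Y)$ are vertically isomorphic for every $Y$.*

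*Proof.* We use induction on $\tau$. Its exponents are smaller data types, so Lemma 7.5 applies to $\tau$ and to its subexpressions. Ground types, variables, products and sums are again immediate.

For $\sigma\to\rho$, Corollary 4.6(1) gives $\sigma^{\mathcal S}\cong\coprod_I1$. By induction, $\sigma^{\mathcal G}\cong\coprod_I1$ as well. Exponentiation by $\sigma$ is thus the $I$-th power in both categories, and $\Delta$ preserves powers.

For the binders, keep the notation of Theorem 7.4. By induction, we can now take every $e_Z$ to be invertible.

*Inductive types.* Let $e:\Delta M\to\mu\Phi$ be vertical, and give $\Delta M$ the algebra structure $\Delta(\mathrm{in})\circ e_M^{-1}$. By (U),
$$e\circ\Delta(\mathrm{in})=\mathrm{in}\circ\Phi e\circ e_M,$$
so $e$ is an algebra morphism. The fold $d:\mu\Phi\to\Delta M$ is vertical. We have $e\circ d=\mathrm{id}$ by initiality, and $d\circ e=\mathrm{id}$ by (U).

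*Coinductive types.* Let $e=(\mathrm{id},g):\Delta N\to\nu\Phi$ be vertical. Define vertical isomorphisms $\theta_k:\Delta F^k1\to\Phi^k1$ by $\theta_0={!}$ and $\theta_{k+1}=\Phi\theta_k\circ e_{F^k1}$. By (U), they commute with the connecting maps of the two chains, and $\theta_k\circ\Delta\pi_k=\pi_k\circ e$.

By Lemma 4.7, $TN$ is the limit of the objects $TF^k1$, and $\nu\hat F$ is the limit of the objects $\hat F^k1$. So $g$ is the induced map between the limits of two isomorphic chains. Hence $g$ is invertible, and so is $e$. ∎

For each closed type $\tau$, use Theorem 7.4 to choose vertical morphisms
$$(\mathrm{id},\mathrm{enc}_\tau):\Delta\tau^{\mathcal S}\to\tau^{\mathcal G},\qquad(\mathrm{id},\mathrm{dec}_\tau):\tau^{\mathcal G}\to\Delta\tau^{\mathcal S}.$$

**Corollary 7.7.** *For any such choice and every program $x:\tau\vdash t:\rho$:*

1. *We have $\mathrm{dec}_\rho\circ t^{\mathcal F}\circ\mathrm{enc}_\tau=T(t^{\mathcal S})$.*
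2. *If $\rho$ has order at most one, then $\mathrm{enc}_\rho$ is independent of the choice, and $t^{\mathcal F}\circ\mathrm{enc}_\tau=\mathrm{enc}_\rho\circ T(t^{\mathcal S})$.*
3. *If $\tau$ is a data type, then $\mathrm{enc}_\tau$ and $\mathrm{dec}_\tau$ are mutually inverse.*

*Proof.* By Proposition 7.3, $t^{\mathcal G}=(t^{\mathcal S},t^{\mathcal F})$. Composing it with the two vertical morphisms gives a morphism $\Delta\tau^{\mathcal S}\to\Delta\rho^{\mathcal S}$ over $t^{\mathcal S}$. This must be $\Delta(t^{\mathcal S})$, which proves part 1.

If $\rho$ has order at most one, then $\rho^{\mathcal G}$ is deterministic by Theorem 7.6 and Lemma 7.5. Part 2 follows from (U).

If $\tau$ is a data type, then (U) identifies $(\mathrm{id},\mathrm{enc}_\tau)$ with the isomorphism of Theorem 7.6. Part 1 for the identity program shows that $\mathrm{dec}_\tau$ is its inverse. ∎

## 8. Correctness of CHAD at all types, by logical relations

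### 8.1 Correctness result

**Theorem 8.1** (Correctness of CHAD at all types). *Assume that every primitive operation denotes a differentiable function and is assigned its correct (transposed) derivative. Let $(\mathcal D,T)$ be $(\overrightarrow{\mathcal D},\mathcal T)$ or $(\overleftarrow{\mathcal D},\mathcal T^*)$. For each closed type $\tau$ of the language of §3, there are morphisms*
$$\mathrm{enc}_\tau:T[\![\tau]\!]\to\mathcal D(\tau),\qquad\mathrm{dec}_\tau:\mathcal D(\tau)\to T[\![\tau]\!]$$
*with $\mathrm{dec}_\tau\circ\mathrm{enc}_\tau=\mathrm{id}$, such that the following hold for every program $x:\tau\vdash t:\rho$.*

1. *CHAD computes the value and the (transposed) Jacobian of $t$:*
$$\mathrm{dec}_\rho\circ\mathcal D(t)\circ\mathrm{enc}_\tau=T[\![t]\!].$$
2. *If $\rho$ has order at most one, no decoding is needed:*
$$\mathcal D(t)\circ\mathrm{enc}_\tau=\mathrm{enc}_\rho\circ T[\![t]\!].$$
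3. *At data types, the encodings are isomorphisms. If $\tau$ and $\rho$ are data types, then under these isomorphisms*
$$\overrightarrow{\mathcal D}(t)=\mathcal T[\![t]\!],\qquad\overleftarrow{\mathcal D}(t)=\mathcal T^*[\![t]\!].$$

*Proof.* Take $\mathcal C=\mathbf{Coord}$ in §7. It is admissible by Theorem 6.4, and each of its objects has the point $0$. The functor $T$ satisfies the required conditions by Lemma 6.5. The images under $T$ of the primitives are those of Definition 5.1, so the interpretation in $\mathcal F$ is $\mathcal D$. Now apply Corollary 7.7. ∎

The logical relation itself involves no choices, and the theorem holds for every encoding and decoding that respect it.

At data types, the isomorphisms are the expected ones. They are identities at $\mathbf{real}^k$. By part 2, they commute with projections, injections, **roll** and **unroll**.

For data types $\sigma$ and $\rho$, the encoding at $\sigma\to\rho$ is $\kappa$. It pairs a function with its true (transposed) Jacobian and leaves (co)tangent vectors unchanged.

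### 8.2 Agreement with the usual semantics

**Proposition 8.2.** *For a closed data type $\tau$, the points of $[\![\tau]\!]$ correspond canonically to the elements of its interpretation in $\mathbf{Set}$. For a program $t$ between data types, $[\![t]\!]$ is the usual set-theoretic denotation. It also agrees, as a function, with the denotation in $\mathbf{Fam}(\mathbf{Set})$ used in [LV23].*

*Proof.* Apply Corollary 7.7 with $\mathcal L=\mathbb 1$ to the functor $\mathbf{Fam}(\mathbf{Coord})\to\mathbf{Set}$ that takes the set of points. It preserves products and coproducts. Its maps $\kappa$ are injective, since a morphism is determined by its action on points.

The same argument applies when $\mathcal C$ is the category of nonempty sets. Families of nonempty sets are closed in $\mathbf{Fam}(\mathbf{Set})$ under products, coproducts and exponentials, and hence under the tree formula. So this second model computes the interpretation in $\mathbf{Fam}(\mathbf{Set})$. ∎

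Theorem 8.1(3) therefore contains the main theorem of [LV23] as the case of inductive data types.

### 8.3 Derivatives at coinductive data types are ordinary derivatives

By Corollary 4.6(2), a closed data type denotes a coproduct of spaces $\mathbb R^P$, where $P$ may be infinite. Call a function $\mathbb R^P\to\mathbb R$ *cylindrical* if it is a differentiable function of finitely many coordinates.

**Proposition 8.3.** *Let $t$ be a program between data types. On each component $\mathbb R^P$ of the input type, every coordinate of $[\![t]\!]$ is cylindrical.*

*Proof.* Fix the component $\Omega=\mathbb R^P$. Let $\mathcal C'$ have as objects the pairs $(X,\mathcal A)$ with $X\in\mathbf{Coord}$ and $\mathcal A\subseteq\mathbf{Coord}(\Omega,X)$. Its morphisms are the morphisms of $\mathbf{Coord}$ that preserve these subsets under postcomposition.

This category has products, with componentwise subsets. It has exponentials, where the subset for $(X,\mathcal A)\Rightarrow(Y,\mathcal B)$ consists of those $\phi$ with $\mathrm{ev}\circ\langle\phi,a\rangle\in\mathcal B$ for all $a\in\mathcal A$. So $\mathcal C'$ is admissible.

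Let $R$ be $\mathbb R$ equipped with the cylindrical functions, and interpret $\mathbf{real}^k$ by $R^k$. The primitive operations are morphisms, because a differentiable function of finitely many cylindrical functions is cylindrical.

The forgetful functor $\mathcal C'\to\mathbf{Coord}$ preserves products and exponentials. The induced functor on families therefore preserves every construction in §4.2, and the interpretation in $\mathbf{Fam}(\mathcal C')$ lies over $[\![-]\!]$. By Corollary 4.6(2), the restriction of $[\![t]\!]$ to $\Omega$ is thus a morphism $R^P\to R^Q$ for some $Q$.

The identity of $\Omega$ belongs to the subset for $R^P$. Hence the restriction of $[\![t]\!]$ belongs to the subset for $R^Q$, which is the claim. ∎

Each row of the Jacobian at data types is thus an ordinary finite-dimensional gradient. The choice among infinite-dimensional notions of derivative does not affect it.

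## 9. Examples and counterexamples

We assume here that constants, addition and multiplication are primitive.

### 9.1 Streams

The type $\nu\alpha.\mathbf{real}\times\alpha$ denotes $\mathbb R^{\mathbb N}$. Its tangent spaces are $\mathbb R^{\mathbb N}$ and its cotangent spaces are $\mathbb R^{(\mathbb N)}$. Using **gen**, we can write a program that sends a stream $x$ to the stream of running products $y_k=x_0\cdots x_k$. By Theorem 8.1(3), reverse CHAD sends the basis cotangent $\delta_k$ to
$$\sum_{j\le k}\Big(\prod_{i\le k,\ i\ne j}x_i\Big)\delta_j.$$

### 9.2 Mealy machines

The type $\nu\alpha.\mathbf{real}\to(\mathbf{real}\times\alpha)$ recurses through a function type. In $\mathbf{Fam}(\mathbf{Coord})$, its body is the monomial $(\mathbb R\Rightarrow\mathbb R)\times(\mathbb R\Rightarrow X)$. The tree formula gives $\prod_{k\ge1}(\mathbb R^k\Rightarrow\mathbb R)$.

A machine $m$ is thus a sequence of differentiable functions $m_k$, giving the $k$-th output in terms of the first $k$ inputs. Its coordinates are the nonempty input histories. Its encoding attaches the gradient of $m_k$ to each history.

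Consider the program that gives the machine the input $0$, feeds back the output $y=m_1(0)$, and returns $m_2(0,y)$. By Theorem 8.1(2), reverse CHAD returns the cotangent
$$\delta_{(0,y)}+\partial_2m_2(0,y)\,\delta_{(0)}.$$

### 9.3 Strict positivity cannot be weakened to positivity in these models

Put $2=1+1$. If a family $A$ in either CHAD model has index set $I$, then $A\Rightarrow2$ has index set $2^I$, by (2). Cantor's theorem excludes an isomorphism $A\cong(A\Rightarrow2)\Rightarrow2$. By Lambek's lemma, the positive type expression $(\alpha\to2)\to2$ has neither an initial algebra nor a terminal coalgebra. This is the familiar obstruction from [Rey84].

### 9.4 Reverse mode needs row-finiteness

The functional $H(f)=\int_0^1f$ has directional derivatives, but they are not given by a finite row. We show that no reverse CHAD primal $h$ of type $(\mathbf{real}\to\mathbf{real})\to\mathbf{real}$ represents it correctly.

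At the encoding of the zero function, the backward map of $h$ sends $1$ to a finite sum $\sum_ic_i\delta_{y_i}$. Put $p(y)=\prod_i(y-y_i)^2$, and consider the program that applies $h$ to $\lambda y.\,\theta\,p(y)$. At $\theta=0$, reverse CHAD gives the gradient $\sum_ic_ip(y_i)=0$ with respect to $\theta$. The derivative of $H(\theta p)$ is $\int_0^1p>0$. So a correctness theorem for reverse CHAD must exclude inputs such as $H$.

## 10. Practical considerations

The types (7) involve only linear $\Pi$- and $\Sigma$-types. They avoid the linear inductive and coinductive types whose implementation is left open in [LV23, §15.3]. A tangent can be represented as a function on paths, and a cotangent as a finite list of paths with values. We make no claim about the efficiency of this representation.

At general types, the encoding and decoding belong to the specification, and we do not claim that they are computable. They do not occur in the generated code. At types of order at most one, the encoding is canonical.

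## 11. Related work

The closest work is [LV23]. We follow its use of families of vector spaces and of sconing. Later papers study the efficiency of CHAD [SV24], iteration in a first-order language [LPV25], simply typed targets for variants [LSV26] and discrete effects [SLV26]. These directions are complementary to ours.

Correctness of dual-numbers AD is proved in [HSV22] at first-order types, and in [LV24a] at first-order recursive data types for a language with general recursion. Sprunger and Jacobs [SJ19] and Sprunger and Katsumata [SK19] develop derivatives of causal stream functions. Our theorem does not require causality and covers arbitrary nestings of strictly positive types.

Our plots, and the plots of function spaces, follow diffeology [IZ13], which was applied to AD in [HSV22]. Cartesian closed categories of smooth maps between vector spaces are classical [KM97]. The coordinates and row-finite Jacobians of §6 adapt these ideas to reverse mode and to primitives that are only once differentiable.

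The description of fixed points by trees and paths comes from the theory of containers [AAG05]. Theorem 4.5 adds weights, to handle exponents that have nontrivial (co)tangent spaces. Exponentials and distributivity in categories of families are studied in [ALS10, LV24b, LV24c]. Pradic and Price [PP26] construct fixed points of fibred polynomial functors on containers and note that their theorem needs fibredness. Our functors $\sigma\Rightarrow(-)$ are generally not fibred.

Proposition 7.3 uses standard methods [MS92, HJ98]. Comparing models by a relation that is a partial surjection goes back to Friedman [Fri75]. Related comparisons for inductive and coinductive types appear in [DHJG06]. Constructing maps in both directions simultaneously by induction on types is familiar from normalization by evaluation [BS91].
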